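# On the Shortest Horizon for Linear Speedup with Personalized Parameters and Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized learning, $N$ agents share one parameter, keep a local parameter each, and observe one trajectory of length $T$ each. Errors in the local parameters bias the shared estimate, and averaging over agents does not remove this bias. This is the incidental parameter problem of Neyman and Scott. General-purpose corrections remove a fixed number of orders of bias, so they keep the rate $1/(NT)$ only while $N$ is polynomial in $T$. We determine the true limit for analytic estimating equations, with dependent and heterogeneous data and no likelihood. Let $\tau$ be the mixing time. For Markov chains, a horizon of order $\tau\log N$ is sufficient for linear speedup, and necessary in the worst case. For geometrically mixing processes, the sharp horizon is instead of order $\tau\log N\log\log N$. Our estimator uses one round of communication and cancels temporal dependence by extrapolating over the gaps between blocks of data. For discontinuous scores with analytic means, as in quantile regression, it keeps the parametric rate for up to $\exp((T/\tau)^c)$ agents.

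## 1 Introduction

Partially personalized models combine a parameter common to all agents with a parameter fitted to each agent (Collins et al., 2021; Pillutla et al., 2022). The reason to collaborate is *linear speedup*: the squared error of the shared parameter should fall in proportion to $1/N$. In reinforcement learning and in longitudinal studies, this must be achieved from temporally dependent data (Khodadadian et al., 2022; Hahn & Kuersteiner, 2011).

The obstacle has been known since Neyman & Scott (1948). Each local parameter is learned from only $T$ observations, and its error enters the shared equation nonlinearly. The resulting bias is typically of order $1/T$, and it exceeds the standard error once $N\gg T$. Removing $q$ orders of bias postpones the failure to $N\approx T^{2q+1}$. A long line of work constructs such corrections (Table 1), but it leaves open where the process must end.

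> *How long must each trajectory be for $N$ agents to obtain a linear speedup?*

**Table 1:** Ranges of $N$ in which the parametric rate is guaranteed, for fixed mixing time. The earlier works need only finitely many derivatives. We assume analyticity.

| Method | Noise | Scores | Range of $N$ | Matching lower bound |
|---|---|---|---|---|
| Hahn & Newey (2004) | Independent | Smooth | Polynomial in $T$ | ✗ |
| Hahn & Kuersteiner (2011); Dhaene & Jochmans (2015) | Mixing | Smooth | Polynomial in $T$ | ✗ |
| Bonhomme et al. (2024) | Known likelihood | Smooth | Polynomial in $T$ | ✗ |
| Galvao & Kato (2016); Galvao et al. (2020) | Mixing | Quantile | About $T$ | ✗ |
| **This paper** | **Markov** | **Analytic** | $e^{cT}$ | ✓ |
| **This paper** | **Mixing** | **Analytic** | $e^{cT/\log T}$ | ✓ |
| **This paper** | **Mixing** | **Bounded, analytic mean** | $e^{T^c}$ | ✗ |

Corrections of growing order need products of many nearly independent observations, and one short trajectory does not contain them. Analyses of fixed order treat dependence through a mixing time alone. At growing order, it is unclear whether this loses anything.

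> *Does the mixing time determine the answer, or does the Markov property matter?*

We answer both questions. Let $n=\lfloor T/\tau\rfloor$.

- **An estimator with exponentially small bias.** We introduce GapTaylor, which combines a Taylor expansion of growing degree with signed combinations of block positions. Its mean squared error is $O(1/(Nn)+e^{-cn})$ for Markov chains and $O(1/(Nn)+e^{-cn/\log n})$ for mixing processes.

- **Matching lower bounds.** Both rates are optimal up to constants, including a constant factor in the exponent. This holds already for a scalar linear problem. Mixing processes therefore need strictly longer trajectories than Markov chains with the same mixing time.

- **Nonsmooth scores.** If only the population equations are analytic, a horizon of $\tau\,\mathrm{polylog}\,N$ suffices.

## 2 Problem Formulation

We write $|\cdot|$ for the Euclidean norm (the coordinate sum for a multi-index), $\|\cdot\|_{L^a}$ for the $L^a$ norm of a random variable, and $\pi(f)=\int f\,d\pi$.

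### 2.1 Preliminaries: Shared and Local Parameters

Agent $i\in\{1,\dots,N\}$ observes $X^i_1,\dots,X^i_T$ in a measurable space $\mathcal X$. Agents are independent, and agent $i$ has an unknown limiting law $\pi^i$. The shared parameter is $\theta\in\Theta=[-1,1]^p$ and the local parameter is $\eta\in[-1,1]^k$.

We are given measurable scores $\psi=(h,g)$, with $h(\theta,\eta;x)\in\mathbb R^p$ and $g(\theta,\eta;x)\in\mathbb R^k$. Their means under $\pi^i$ are $\bar h^i$ and $\bar g^i$. The local solutions $y^i(\theta)$ and the target $\theta^*$ are defined by
$$
\bar g^i(\theta,y^i(\theta))=0,\qquad H(\theta):=\frac1N\sum_{i=1}^N\bar h^i(\theta,y^i(\theta)),\qquad H(\theta^*)=0. \tag{1}
$$
The scores may be gradients of a loss, moment conditions, or temporal-difference updates.

**Assumption 2.1 (Identification).** We have $y^i(\theta)\in[-\frac12,\frac12]^k$ and $\theta^*\in[-\frac12,\frac12]^p$. For some $\omega>0$ and all $i,\theta,\eta$,
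$$
|\bar g^i(\theta,\eta)|\ge\omega|\eta-y^i(\theta)|,\qquad |H(\theta)|\ge\omega|\theta-\theta^*|.
$$

### 2.2 Markovian and Mixing Noise

Let $\alpha^i(\ell)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over all $t$, all $E\in\sigma(X^i_s:s\le t)$ and all $E'\in\sigma(X^i_s:s\ge t+\ell)$.

**Assumption 2.2 (Noise).** For an integer $\tau\ge1$, one of the following holds.

- **Markov case.** Each $(X^i_t)_{t\ge0}$ is a time-homogeneous Markov chain with invariant law $\pi^i$ and arbitrary initial law. Its kernel satisfies $d_{TV}(P_i^\tau(x,\cdot),P_i^\tau(x',\cdot))\le\frac12$ for all $x,x'$.
- **Mixing case.** For all $i,\ell,t$, we have $\alpha^i(\ell)\le2^{-\lfloor\ell/\tau\rfloor}$ and $d_{TV}(\mathrm{Law}(X^i_t),\pi^i)\le2^{-\lfloor t/\tau\rfloor}$.

The Markov case implies the mixing case. Throughout, $n=\lfloor T/\tau\rfloor\ge3$ and
$$
\lambda=1\ \text{ in the Markov case},\qquad \lambda=\log n\ \text{ in the mixing case}.
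$$
Linear speedup means a mean squared error of $O(1/(Nn))$.

**Remark 2.3.** Every stationary process with geometrically decaying strong mixing coefficients falls in the mixing case for some $\tau$. No relation between the laws of different agents is assumed.

## 3 The GapTaylor Algorithm

Regard $G(x)=\psi(\cdot,\cdot;x)$ as a point in a function space. Its mean under $\pi^i$ is $\mu^i=(\bar h^i,\bar g^i)$. For a pair $\nu=(h_\nu,g_\nu)$ with local root $y_\nu(\theta)$, define the *profile map*
$$
F(\theta,\nu)=h_\nu(\theta,y_\nu(\theta)).
$$
Then $H(\theta)=N^{-1}\sum_iF(\theta,\mu^i)$, so each agent needs a nearly unbiased estimate of $F(\theta,\mu^i)$.

We suppress $\theta$ and $i$, and write $F_j(\nu)=D_\nu^jF(\nu)/j!$, a symmetric $j$-linear form. Let $\mathcal A$ be the known compact set of admissible pairs from Lemma 4.5. A *unit* is a stretch of $\tau$ time steps, so the trajectory contains $n$ units. A *block* is a run of consecutive units. Fix $\gamma\in(0,\frac13]$ and set $n_0=\lfloor\gamma n\rfloor$.

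**Step 1: Local pilot.** Let $\hat\mu$ be the average of $G$ over the first $n_0$ units, and let $\tilde\mu$ be a nearest point to it in $\mathcal A$. Discard the next $n_0$ units. Let $\bar G$ be the average of $G$ over the remaining units.

**Step 2: Local correction.** A *design* of order $j$ and length $M_j$ is a signed measure $W_j$ on tuples $1\le t_1<\dots<t_j\le M_j$. For each $j$, place $M_j$ consecutive blocks of $u_j=\lfloor n_0/M_j\rfloor$ units directly after unit $2n_0$. Let $Y_{j,t}$ be the average of $G$ over block $t$. Compute
$$
\hat F=F(\tilde\mu)+F_1(\tilde\mu)[\bar G-\tilde\mu]+\sum_{j=2}^JZ_j,\qquad
Z_j=\sum_{\mathbf t}W_j(\mathbf t)\,F_j(\tilde\mu)[Y_{j,t_1}-\tilde\mu,\dots,Y_{j,t_j}-\tilde\mu]. \tag{2}
$$
The degree $J$, of order $n/\lambda$, is given in Proposition 4.6.

**Step 3: Server aggregation.** Each agent sends the function $\theta\mapsto\hat F^i(\theta)$. The server forms $\hat H=N^{-1}\sum_i\hat F^i$ and returns $\hat\theta\in\arg\min_{\Theta}|\hat H|$.

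Minimizers are chosen measurably. If $J<1$, the server returns $\hat\theta=0$.

## 4 GapTaylor with Analytic Scores

### 4.1 Description of the Designs

**Markov design.** Take every $\ell\in\{0,1,\dots\}^j$ with $|\ell|\le j$ and every $\sigma\in\{0,1\}^j$ with $\sigma\le\ell$ coordinatewise. Add weight $(-1)^{|\sigma|}$ to the tuple given by $t_0=0$ and
$$
t_l-t_{l-1}=2+\ell_l-\sigma_l .
$$
This defines $W_j$, with length $M_j=3j$.

**Mixing design.** For integers $v,m\ge0$, we build a design $W_{v,m}$ of order $2^v$ and length
$$
L(v,m)=(v+1)2^v+vm .
$$
Let $W_{0,m}$ be the unit mass at position $1$. For $v\ge1$, set
$$
W_{v,m}=\sum_{a+b=m}W_{v-1,a}\otimes W_{v-1,b}\;-\sum_{a+b=m-1}W_{v-1,a}\otimes W_{v-1,b}, \tag{3}
$$
with $a,b\ge0$. The first factor occupies the first $L(v-1,a)$ positions and the second occupies the last $L(v-1,b)$ positions. The number of positions between them is
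$$
L(v,m)-L(v-1,a)-L(v-1,b)\ge2^v+m. \tag{4}
$$
To obtain $W_j$, take $v=\lceil\log_2j\rceil$ and keep the first $j$ coordinates of $W_{v,j}$. Its length is $M_j=L(v,j)$.

Both designs have total weight one. For $2\le j\le n$, both satisfy $M_j\le Cj\lambda$ and $M_j\le Cj^2$ with an absolute constant $C$.

### 4.2 Convergence Analysis

Let $E_\rho\subset\mathbb C$ be the open ellipse with foci $\pm1$ whose semiaxes sum to $\rho$.

**Assumption 4.1 (Analytic scores).** For some $\rho=1+\varrho\in(1,2]$ and every $x$, each coordinate of $\psi(\cdot,\cdot;x)$ extends holomorphically to $E_\rho^{p+k}$ and is bounded there by $B$.

For bounded data, this covers polynomial scores and gradients of logistic losses, among others.

The next three lemmas concern one agent under Assumption 2.2, and their constants are absolute. We write $Y_t(f)$ for the average of $f(X_s)$ over block $t$.

**Lemma 4.2.** For any block of $u$ units and any $f:\mathcal X\to[-1,1]$, we have $\|Y(f)-\pi(f)\|_{L^4}\le Cu^{-1/2}$. In the Markov case, this also holds conditionally on the history before the block.

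**Lemma 4.3.** Let $j\ge2$. Then $\sum_{\mathbf t}|W_j(\mathbf t)|\le C^j$. Suppose that $M_j$ consecutive blocks of $u\ge1$ units are preceded by at least $uM_j$ units. For all $f_1,\dots,f_j:\mathcal X\to[-1,1]$,
$$
\Big|\sum_{\mathbf t}W_j(\mathbf t)\,\mathbb E\prod_{l=1}^jY_{t_l}(f_l)-\prod_{l=1}^j\pi(f_l)\Big|\le C^j2^{-uj}.
$$

**Lemma 4.4.** Consider consecutive blocks of at least $u$ units each. Let $U_t\in[1,\Lambda]$ be a function of block $t$, with $U_t=1$ for indices outside their range. Let $0<\delta\le1$ and $\Lambda2^{-u}\le\delta/2$. Suppose $\mathbb EU_t\le1+\delta$, where in the Markov case the expectation is conditional on the history before block $t$. Then every translate $\mathbf t$ of a tuple in the support of $W_j$ satisfies
$$
\mathbb E\prod_{l=1}^jU_{t_l}\le e^{4\delta j}.
$$

**Lemma 4.5.** Under Assumptions 2.1 and 4.1, there are a complex Banach space, a compact subset $\mathcal A$ containing every $\mu^i$, and numbers $w\le C\varrho^{-p-k}$ and $r_0\ge c\varrho^6$ with the following properties.

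1. $G(x)=\sum_af_a(x)e_a$, with $f_a:\mathcal X\to[-1,1]$ and $\sum_a\|e_a\|\le w$. The set $\mathcal A$ lies in the ball of radius $w$.
2. $F$ extends holomorphically to the complex set $\{\operatorname{dist}(\theta,\Theta)<r_0\}\times\{\operatorname{dist}(\nu,\mathcal A)<r_0\}$, and $|F|\le C$ there.

The set $\mathcal A$ depends only on $p,k,B,\omega,\varrho$. The constants $c,C$ depend only on $p,k,B,\omega$.

Our main tool applies to any holomorphic functional of a stationary mean.

**Proposition 4.6.** Let Assumption 2.2 hold. Let $G=\sum_af_ae_a$ with $f_a:\mathcal X\to[-1,1]$ and $\sum_a\|e_a\|\le1$. Let $\mathcal A$ be a compact subset of the unit ball containing $\mu=\pi(G)$. Let $F$ be scalar, holomorphic and bounded by one on the $r$-neighborhood of $\mathcal A$, where $r\le\frac12$. For a large absolute constant $K$, set
$$
s=\lceil(K/r)^4\rceil,\qquad J=\Big\lfloor\frac{n_0}{Ks^3\lambda}\Big\rfloor-1 .
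$$
If $J\ge1$, then the estimator (2) satisfies, with an absolute constant $C$,
$$
|\mathbb E\hat F-F(\mu)|\le2^{1-J},\qquad
\big\|\hat F-F(\mu)-F_1(\mu)[\bar G-\mu]\big\|_{L^2}\le Cn_0^{-3/4}.
$$

GapTaylor uses this $J$ with $r=\min\{\frac12,r_0/w\}$.

#### 4.2.1 Main Results

**Theorem 4.7 (Upper bound).** Under Assumptions 2.1, 2.2 and 4.1, for all $N\ge1$,
$$
\mathbb E|\hat\theta-\theta^*|^2\le C\Big(\frac1{Nn}+e^{-cn/\lambda}\Big),
$$
where $c,C>0$ depend only on $p,k,B,\rho,\omega,\gamma$.

For the lower bound, let each state carry a sign $x\in\{-1,1\}$, and take
$$
g(\theta,\eta;x)=1-(3-x)\eta,\qquad h(\theta,\eta;x)=\eta-\theta. \tag{5}
$$
If the sign has mean $m_i$ under $\pi^i$, then $y^i=1/(3-m_i)$ and $\theta^*=N^{-1}\sum_iy^i$. Assumptions 2.1 and 4.1 always hold, with $\omega=1$, $\rho=2$ and $B=6$.

**Theorem 4.8 (Lower bound).** Consider problem (5) in either case of Assumption 2.2. For absolute constants $c,C>0$ and all $N,\tau\ge1$ and $n\ge3$,
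$$
\inf_{\hat\theta}\ \sup\ \mathbb E|\hat\theta-\theta^*|^2\ge c\Big(\frac1{Nn}+e^{-Cn/\lambda}\Big).
$$
The supremum is over the laws allowed in that case. The infimum is over all estimators with access to the pooled data.

**Corollary 4.9.** Linear speedup holds if $\log N\le cn/\lambda$. If $\log N\ge Cn/\lambda$, then the minimax risk of (5) is at least $c\sqrt N/(Nn)$. As $N\to\infty$, the shortest horizon that guarantees linear speedup is therefore
$$
T\asymp\tau\log N\quad\text{(Markov case)},\qquad T\asymp\tau\log N\log\log N\quad\text{(mixing case)}.
$$

**Remark 4.10.** The extra factor is not caused by nonstationarity or by the weakness of strong mixing. For $\tau=1$, the processes that force the term $e^{-Cn/\log n}$ are binary, strictly stationary and finitely dependent. They satisfy $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le2^{-\ell}\,\mathbb P(E)\mathbb P(E')$ for past and future events at lag $\ell$.

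The correction also costs little variance. Let $\Gamma=\nabla H(\theta^*)$ and
$$
\iota^i(x)=h(x)-\partial_\eta\bar h^i\,(\partial_\eta\bar g^i)^{-1}g(x),
$$
with all functions evaluated at $(\theta^*,y^i(\theta^*))$. Let $\bar\iota^{\,i}$ be the average of $\iota^i(X^i_t)$ over the units that define $\bar G$.

**Theorem 4.11.** In the setting of Theorem 4.7, let $n\to\infty$ with $\log N\le cn/\lambda$, for a small enough $c>0$. Then
$$
\hat\theta-\theta^*=-\Gamma^{-1}\frac1N\sum_{i=1}^N\bar\iota^{\,i}+o_P\big((Nn)^{-1/2}\big).
$$

The leading term is the usual first-order term of the plug-in estimator, computed on a fraction $1-2\gamma$ of the data. The constant $\gamma$ can be arbitrarily small.

#### 4.2.2 Intuitions and Proof Sketch

The term of degree $j$ requires a product of $j$ stationary means. With equally spaced blocks, dependence leaves an error of about $2^{-n/j}$, which is too large when $j$ grows.

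For a Markov chain, we write the passage to stationarity across each gap as a telescoping series. The increments from different gaps multiply. Truncating by *total* gap length therefore gives an error that is exponentially small in the whole horizon.

Mixing alone controls only one gap at a time. The mixing design separates two halves by a long gap, combines them so that their errors multiply, and recurses. Each of the $\log j$ levels uses a share of the horizon, which produces the exponent $n/\log n$.

The lower bound shows that this loss is unavoidable. For any set of $\sqrt n$ observation times, there is a scale at which the number of clusters times the scale is $O(n/\log n)$. At that scale we build mixing processes whose correlations can be varied freely by a small amount while their mean stays fixed. An accurate estimator must ignore these correlations, and then it cannot reproduce the Taylor coefficient of degree $\sqrt n$.

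## 5 Application to Nonsmooth Scores

Quantile regression at level $a$ with a shared slope and personal intercepts has the scores
$$
\psi(\theta,\eta;(z,v))=(z,1)\big(a-\mathbf 1\{v\le z^\top\theta+\eta\}\big).
$$
They are discontinuous. Their means are nevertheless analytic if $z$ is bounded and the conditional distribution functions of $v$ extend to uniformly bounded holomorphic functions on a strip. Gaussian errors with variances bounded below are one example.

**Theorem 5.1.** Let Assumptions 2.1 and 2.2 hold. Suppose the scores are bounded by $B$ on the real cube, and their means extend holomorphically to $E_\rho^{p+k}$ with bound $B$. There is $c>0$ such that GapTaylor, applied to polynomially smoothed scores, satisfies
$$
\hat\theta-\theta^*=O_P\big((Nn)^{-1/2}\big)\qquad\text{whenever } n\to\infty \text{ and } \log N\le n^c .
$$

**Limitations and open problems.** Our results are statistical. We do not claim that GapTaylor is practical, and it uses $\tau$ and the constants in the assumptions. The dimensions $p$ and $k$ are fixed. The lower bounds are worst-case statements, and special models admit exact corrections at fixed $T$. We do not determine the constants in the exponents, the best exponent in Theorem 5.1, or the rates under finite smoothness.

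## A Related Work

**Incidental parameters.** The closest works are the corrections for dynamic nonlinear panels of Hahn & Kuersteiner (2011) and Dhaene & Jochmans (2015), and the higher-order orthogonalization of Bonhomme et al. (2024). All are of fixed order. Huang (2026) corrects a curvature bias under Gaussian dependence.

With a specified likelihood, more can sometimes be done. Functional differencing (Bonhomme, 2012) and invariance (X. Zhang, 2026) treat structured models, and Dhaene & Weidner (2023) iterate a correction for discrete outcomes. Chernozhukov et al. (2013) show that certain identified sets shrink exponentially in $T$. We know of no earlier sharp threshold for general estimating equations with dependent data.

**Distributed and personalized learning.** Local bias also limits the number of machines in one-shot averaging (Y. Zhang et al., 2013). Labbi et al. (2026) study speedup and personalization in federated linear stochastic approximation.

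**Techniques.** Several of our tools are known.

- Taylor expansion about a pilot with independent samples is standard in functional estimation (Koltchinskii & Li, 2023).
- Telescoping toward equilibrium appears in Glynn & Rhee (2014).
- Truncation by total level is the sparse-grid rule of Smolyak (1963), and (3) applies its two-factor form recursively.
- Cantor-like spacing for mixing sequences comes from Merlevède et al. (2009).
- The duality between bias and indistinguishable priors is classical (Cai & Low, 2011; Polyanskiy & Wu, 2019).
- The positivity proof in Lemma C.2 is the usual induction for polymer partition functions (Scott & Sokal, 2005).

## B Proofs of Lemmas in Section 4.2

We use three classical facts.

- **Ibragimov's inequality.** If real variables $U,V$ are measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$, then $|\operatorname{Cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty$.
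- **Bernstein's bounds.** A holomorphic function bounded by $B$ on $E_\rho$ has $a$-th Chebyshev coefficient at most $2B\rho^{-a}$ in modulus. A polynomial of degree $a$ bounded by one on $[-1,1]$ is bounded by $\rho^a$ on $E_\rho$. Both bounds apply one variable at a time.
- **Markov's polynomial inequality.** A polynomial $Q$ of degree at most $\nu$ satisfies $\sup|Q'|\le(\nu^2/a)\sup|Q|$ on $[-a,a]$.

### B.1 Proof of Lemma 4.2

The mean of the average of $f$ over unit $s$ differs from $\pi(f)$ by at most $2^{2-s}$. Hence $|\mathbb EY(f)-\pi(f)|\le4/u$.

Let $\zeta_s$ be the centered unit averages. Take $s_1\le s_2\le s_3\le s_4$ with largest consecutive difference $\ell$. Applying Ibragimov's inequality at that difference gives
$$
|\mathbb E\zeta_{s_1}\zeta_{s_2}\zeta_{s_3}\zeta_{s_4}|\le C2^{-\ell}+|\mathbb E\zeta_{s_1}\zeta_{s_2}|\,|\mathbb E\zeta_{s_3}\zeta_{s_4}| .
$$
At most $u(\ell+1)^3$ quadruples have a given $\ell$. Also $\sum_{s,s'}|\mathbb E\zeta_s\zeta_{s'}|\le Cu$. Therefore $\mathbb E(\sum_s\zeta_s)^4\le Cu^2$.

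In the Markov case the argument holds for every initial law, which gives the conditional statement. ∎

### B.2 Proof of Lemma 4.3

Write $q=2^{-u}$.

**Markov case.** The total mass is at most $2^j\binom{2j}j\le8^j$. On bounded functions, define
$$
R=P^{u\tau},\qquad \Pi\varphi=\pi(\varphi),\qquad K_l\varphi(x)=\mathbb E_x[Y(f_l)\,\varphi(X_{u\tau})],
$$
where $Y$ averages over times $1,\dots,u\tau$. In the sup norm, $\|K_l\|\le1$ and $\|R^a-\Pi\|\le2q^a$.

Put $\Delta_0=R$ and $\Delta_a=R^{a+1}-R^a$ for $a\ge1$. Then $\|\Delta_a\|\le4q^a$ and $\sum_a\Delta_a=\Pi$. Given the state $x$ just before the first block, the design has expectation
$$
\sum_{|\ell|\le j}\big(\Delta_{\ell_1}K_1\cdots\Delta_{\ell_j}K_j\mathbf 1\big)(x).
$$
The sum over all $\ell$ equals $\Pi K_1\cdots\Pi K_j\mathbf 1=\prod_l\pi(f_l)$. The omitted terms contribute at most
$$
4^j\sum_{|\ell|>j}q^{|\ell|}\le4^j(2q)^j\sum_\ell2^{-|\ell|}=(16q)^j .
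$$

**Mixing case.** Let $A_v(m)=\exp\big(5\sqrt m\,(2^{v/2}-1)\big)$. We have $2m+1\le e^{2\sqrt m}$ and $5\sqrt2-2\ge5$. For $a+b\le m$ we also have $\sqrt a+\sqrt b\le\sqrt{2m}$. These give
$$
(2m+1)\,A_{v-1}(a)\,A_{v-1}(b)\le A_v(m)\qquad(a+b\le m). \tag{6}
$$
By induction, $W_{v,m}$ has mass at most $A_v(m)$.

We claim that for $m\le j$, any placement within the $M_j$ blocks, and any $2^v$ functions, the error of $W_{v,m}$ is at most
$$
7^{2^v-1}A_v(m)\,q^{m+1}. \tag{7}
$$
For $v=0$, the error is at most $2q^{M_j}\le q^{j+1}$, because $M_j\ge j+2$.

Let $v\ge1$. In (3), the left statistic depends only on $a$ and the right statistic only on $b$. Write their means as $x+e_a$ and $y+e'_b$, where $x,y\in[-1,1]$ are the two target products. By (4), (6) and Ibragimov's inequality, replacing every expected product by the product of the means costs at most $4A_v(m)q^{m+1}$ in total. The resulting expression is
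$$
xy+y\,e_m+x\,e'_m+\sum_{a+b=m}e_ae'_b-\sum_{a+b=m-1}e_ae'_b .
$$
Let $\kappa=7^{2^{v-1}-1}$. By the induction hypothesis and (6), the total error is at most
$$
(4+2\kappa+\kappa^2)A_v(m)q^{m+1}\le7\kappa^2A_v(m)q^{m+1}.
$$
This is (7).

Finally, take $m=j$ and $v=\lceil\log_2j\rceil$, and let the last $2^v-j$ functions equal one. Since $2^v<2j$, both $A_v(j)$ and $7^{2^v}$ are at most $C^j$. ∎

### B.3 Proof of Lemma 4.4

In the Markov case, successive conditioning gives the bound $(1+\delta)^j$.

In the mixing case, extend the tuple to one generated by (3), using the factor one at the added positions. We bound the expected product over any subtree of height $v$ by a number $a_v\ge1$, starting from $a_0=1+\delta$. By (4) and Ibragimov's inequality, this expectation is at most
$$
a_{v-1}^2+4(\Lambda2^{-u})^{2^v}\le(1+\delta)a_{v-1}^2=:a_v .
$$
Thus $(1+\delta)a_v=(1+\delta)^{2^{v+1}}$. At the root, $2^v<2j$, so $a_v\le e^{4\delta j}$. ∎

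### B.4 Proof of Lemma 4.5

Use the space of bounded holomorphic maps from $\Omega=E_{1+\varrho/2}^{p+k}$ to $\mathbb C^{p+k}$, with the sup norm. Expand the scores in tensor Chebyshev polynomials. The coefficient of index $a$ is real and at most $2^{p+k}B(1+\varrho)^{-|a|}$ in modulus. The corresponding polynomial is bounded by $(1+\varrho/2)^{|a|}$ on $\Omega$. Dividing each coefficient by its bound gives the representation in part 1, with $w\le C\varrho^{-p-k}$.

The set $\{\sum_ax_ae_a:x_a\in[-1,1]\}$ is compact. Let $\mathcal A$ consist of its elements $\nu$ whose coordinates are bounded by $B$ on $\Omega$ and which have the following property. For every $\theta\in\Theta$, there is $y_\nu(\theta)\in[-\frac34,\frac34]^k$ with
$$
g_\nu(\theta,y_\nu(\theta))=0,\qquad |g_\nu(\theta,\eta)|\ge\tfrac\omega2|\eta-y_\nu(\theta)|\quad\text{for all }\eta\in[-1,1]^k. \tag{8}
$$
These conditions survive uniform limits, as one sees by passing to a convergent subsequence of roots. So $\mathcal A$ is compact, and it contains every $\mu^i$.

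The set $\Omega$ contains the complex $b$-neighborhood of the cube, with $b=c\varrho^2$. On the $b/2$-neighborhood, Cauchy's estimates bound the first and second derivatives of elements of $\mathcal A$ by $C/b$ and $C/b^2$. Set $r_1=c_1b^2$ and $r_0=c_2b^3$, choosing first $c_1$ and then $c_2$ small.

Fix an anchor $(\theta_0,\nu_0)\in\Theta\times\mathcal A$ with root $y_0$, and let $A=\partial_\eta g_{\nu_0}(\theta_0,y_0)$. By (8), $\|A^{-1}\|\le2/\omega$. For $|\theta-\theta_0|<r_0$, $\|\nu-\nu_0\|<r_0$ and $|\eta-y_0|\le r_1$,
$$
\|\partial_\eta g_\nu(\theta,\eta)-A\|\le\omega/4,\qquad|g_\nu(\theta,y_0)|\le Cr_0/b .
$$
Hence $\eta\mapsto\eta-A^{-1}g_\nu(\theta,\eta)$ is a $\frac12$-contraction of the complex ball $|\eta-y_0|\le r_1$. Its fixed point lies within $Cr_0/b$ of $y_0$. As a uniform limit of the iterates, it is holomorphic in $(\theta,\nu)$.

Suppose another anchor, with root $y_0'$, is also within $r_0$ of $(\theta,\nu)$. Then $|g_{\nu_0}(\theta_0,y_0')|\le Cr_0/b$, so (8) gives $|y_0-y_0'|\le Cr_0/b$. The second fixed point thus lies in the first ball, and the two coincide.

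Evaluating $h_\nu$ at this fixed point gives the required bounded holomorphic extension. ∎

## C Proofs of Main Results

### C.1 Proof of Proposition 4.6

For $\nu\in\mathcal A$, Cauchy's estimate gives $|F_j(\nu)[z,\dots,z]|\le(\|z\|/r)^j$. Polarization then gives $\|F_j(\nu)\|\le(e/r)^j$.

Let $V_0=\|\hat\mu-\mu\|\le2$, so that $\|\tilde\mu-\mu\|\le2V_0$. For a block of $u$ units with average $Y_t$ of $G$, let $V_t=\|Y_t-\mu\|\le2$. Lemma 4.2 and Minkowski's inequality give
$$
\|V_t\|_{L^4}\le Cu^{-1/2},\qquad\|V_0\|_{L^4}\le Cn_0^{-1/2}. \tag{9}
$$
By the choice of $J$, every block below has at least $cKs^2$ units.

#### C.1.1 High moments

For $2\le j\le J$, apply Lemma 4.4 with $U_t=(1+sV_t)^4$ and $\delta=1$. Its conditions follow from (9) when $K$ is large. For $\mathbf t$ in the support of $W_j$, we get
$$
\mathbb E\prod_{l=1}^j(1+sV_{t_l})^4\le e^{4j}. \tag{10}
$$

We next show that
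$$
\mathbb E(1+sV_0)^{4j}\le e^{4j}\qquad(1\le j\le J+1). \tag{11}
$$
Put $j'=sj$ and $M=M_{j'}$. Partition the pilot segment into $M$ blocks whose lengths differ by at most one unit. Then $V_0\le\frac2M\sum_{t=1}^MV'_t$, where $V'_t$ is the deviation of block $t$. Set $V'_t=0$ for all other $t$.

Fix a tuple $\mathbf t$ in the support of $W_{j'}$. Its shifts by $|a|<M$ cover each block exactly $j'$ times, so
$$
j'V_0\le\frac4{2M-1}\sum_{|a|<M}\sum_{l=1}^{j'}V'_{t_l+a}.
$$
By Jensen's inequality,
$$
\mathbb E(1+sV_0)^{4j}\le\mathbb Ee^{4j'V_0}\le\max_a\mathbb E\prod_{l=1}^{j'}e^{16V'_{t_l+a}}.
$$
Since $e^{16V}\le1+e^{32}V$ on $[0,2]$, Lemma 4.4 applies with $\Lambda=e^{32}$ and $\delta=1/s$ when $K$ is large. This proves (11).

#### C.1.2 Bias

Define the Taylor remainder
$$
R_m=F(\mu)-\sum_{j=0}^mF_j(\tilde\mu)[\mu-\tilde\mu,\dots,\mu-\tilde\mu],
$$
and let $x=\|\tilde\mu-\mu\|/r$. If $x\le\frac12$, the Taylor series converges and $|R_m|\le2x^{m+1}$. Otherwise, $|R_m|\le1+\sum_{j\le m}x^j\le3(2x)^{m+1}$. In both cases,
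$$
|R_m|\le3(4V_0/r)^{m+1}. \tag{12}
$$
By (11), $\mathbb E|R_J|\le3\big(4e/(rs)\big)^{J+1}\le2^{-J}$.

For $2\le j\le J$, multilinearity gives
$$
Z_j=\sum_{I\subseteq\{1,\dots,j\}}\ \sum_{(a_l)_{l\in I}}c_{I,a}\ \sum_{\mathbf t}W_j(\mathbf t)\prod_{l\in I}Y_{t_l}(f_{a_l}).
$$
Here $c_{I,a}$ is $F_j(\tilde\mu)$ evaluated at $e_{a_l}$ in the slots $l\in I$ and at $-\tilde\mu$ in the others. It depends only on the pilot, and $\sum_{I,a}\|c_{I,a}\|_\infty\le(2e/r)^j$. Replacing the innermost sum by $\prod_{l\in I}\pi(f_{a_l})$ gives the Taylor term of degree $j$.

The pilot is separated from the blocks by $n_0$ units. Apply Ibragimov's inequality to the real and imaginary parts of $c_{I,a}$, and then Lemma 4.3 with $f_l=1$ for $l\notin I$. This yields
$$
\big|\mathbb EZ_j-\mathbb EF_j(\tilde\mu)[\mu-\tilde\mu,\dots,\mu-\tilde\mu]\big|\le(C/r)^j\big(2^{-n_0}+2^{-ju_j}\big).
$$
For the linear term, the same expansion and the convergence of the marginals give the bound $(C/r)2^{-n_0}$.

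Both $n_0$ and $ju_j$ are at least $cn_0/\lambda\ge cKs^3(J+1)$, while $C/r\le s$. For large $K$, these errors sum to at most $2^{-J}$. This proves the bias bound.

#### C.1.3 Fluctuations

Let $Q_{\mathbf t}=\prod_{l\le j}(V_{t_l}+2V_0)$, so that $|Z_j|\le(e/r)^j\sum_{\mathbf t}|W_j(\mathbf t)|Q_{\mathbf t}$. We bound $Q_{\mathbf t}$ in two ways.

First, $V+2V_0\le\frac2s(1+sV)(1+sV_0)$. With (10), (11) and Cauchy–Schwarz, this gives $\|Q_{\mathbf t}\|_{L^2}\le(2e^2/s)^j$.

Second, use (9) for two of the factors and bound the others by $6$. Since $M_j\le Cj^2$, this gives $\|Q_{\mathbf t}\|_{L^2}\le C6^j/u_j\le C^j/n_0$.

The geometric mean of the two bounds, with weights $\frac14$ and $\frac34$, yields
$$
\|Z_j\|_{L^2}\le\Big(\frac C{rs^{1/4}}\Big)^jn_0^{-3/4}\le2^{-j}n_0^{-3/4}.
$$

The rest of $\hat F-F(\mu)-F_1(\mu)[\bar G-\mu]$ equals
$$
-R_1+\big(F_1(\tilde\mu)-F_1(\mu)\big)[\bar G-\mu].
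$$
We have $\|F_1(\tilde\mu)-F_1(\mu)\|\le CV_0/r^2$. This follows from Cauchy's estimate if $x\le\frac12$, and from $\|F_1\|\le1/r$ otherwise. By (9) and (12), the last display has $L^2$ norm at most $C/(r^2n_0)$. Since $n_0\ge s^3\ge r^{-12}$, this is at most $Cn_0^{-3/4}$. ∎

### C.2 Proof of Theorem 4.7

If $J<1$, then $n$ is bounded by a constant and the claim is trivial. Otherwise, divide the Banach norm by $w$ and $F$ by its bound. Apply Proposition 4.6 to each coordinate of $F(\theta,\cdot)$, for complex $\theta$ within distance $r_0$ of $\Theta$. We keep track of $\varrho$ for later use.

Let $\mathcal E(\theta)=N^{-1}\sum_i\big(\hat F^i(\theta)-F(\theta,\mu^i)\big)$. The summands are independent. Each has mean $O(2^{-J})$ and second moment $O(1/(r^2n))$. Therefore
$$
\mathbb E|\mathcal E(\theta)|^2\le C\Big(\frac1{r^2Nn}+4^{-J}\Big).
$$
The pilot and the designs do not depend on $\theta$, so $\mathcal E$ is holomorphic. The mean-value inequality and Cauchy's estimate bound $\mathcal E$ and $\nabla\mathcal E$ on $\Theta$ by $Cr_0^{-p-1}$ times the $L^2$ norm of $\mathcal E$ over the complex neighborhood. By Fubini's theorem and the definition of $J$,
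$$
\mathbb E\sup_\Theta\big(|\mathcal E|^2+\|\nabla\mathcal E\|^2\big)\le C\varrho^{-C}\Big(\frac1{Nn}+4^{-J}\Big),\qquad J\ge\frac{c\varrho^Cn}\lambda-2. \tag{13}
$$
Finally, $\hat H=H+\mathcal E$ on $\Theta$ and $|\hat H(\hat\theta)|\le|\hat H(\theta^*)|$. Hence
$$
\omega|\hat\theta-\theta^*|\le|H(\hat\theta)|\le2\sup_\Theta|\mathcal E| ,
$$
and (13) completes the proof. ∎

### C.3 Proof of Theorem 4.8

Write $f(m)=1/(3-m)$, and let $\mathcal R$ be the minimax risk.

#### C.3.1 From bias to risk

**Lemma C.1.** Let $\mathcal P$ be a family of allowed laws for one trajectory, on a finite sample space. Let $m_P$ be the limiting mean of the sign under $P$, and put
$$
\Delta=\inf_\varphi\sup_{P\in\mathcal P}|\mathbb E_P\varphi-f(m_P)| .
$$
Then $\Delta\le2\sqrt{\mathcal R}+N^{-1/2}$.

*Proof.* Assume $\Delta>0$. Let $\mathcal C$ be the convex hull of the finite-dimensional vectors $\pm(P,f(m_P))$. We claim that $z=(0,\Delta/2)$ lies in $\mathcal C$.

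Suppose not. Then some linear functional equals $\Delta/2$ at $z$ and has modulus at most $\Delta/2$ on $\mathcal C$. This is immediate if $z$ is outside the span of $\mathcal C$, and otherwise it follows from the Hahn–Banach theorem applied to the gauge of $\mathcal C$. Such a functional has the form $(P,v)\mapsto v-\mathbb E_P\varphi$, which contradicts the definition of $\Delta$.

So $z=\sum_lc_l(P_l,f(m_{P_l}))$ with $\sum_l|c_l|\le1$. The positive and negative parts of $(c_l)$ have the same mass, which is at most $\frac12$. Normalizing them gives two priors that induce the same law of the trajectory, and whose means of $f$ differ by at least $\Delta$.

Draw the agents' laws independently from either prior. The pooled data have the same law in both cases, and $\theta^*$ is within $1/(2\sqrt N)$ of its prior mean in $L^2$. The triangle inequality gives the claim. ∎

#### C.3.2 The Markov case

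If $\tau<8$, use independent signs of mean $m$. Otherwise, let $b=\lfloor\tau/8\rfloor$ and attach to the sign a counter in $\{0,\dots,b\}$. Start with counter $b$ and a sign of mean $m$. At each step, toss a coin with heads probability $1/(2b)$.

- If the counter is positive, decrease it by one.
- If the counter is zero and the coin shows heads, redraw the sign with mean $m$ and reset the counter to $b$.
- Otherwise, stay put.

Couple two copies through common coins and draws. They coalesce if $b$ tails are followed by a head within the next $b$ steps. This has probability at least $\frac12\cdot\frac13$. Since $(5/6)^4<\frac12$, the Markov case holds with parameter $\tau$.

In either construction, the trajectory is generated from at most $\nu=22n$ independent signs by a mechanism that does not depend on $m$. Compare $m_i=0$ for all $i$ with $m_i=c/\sqrt{Nn}$ for all $i$. The Kullback–Leibler divergence is $O(c^2)$ and the targets differ by at least $c/(9\sqrt{Nn})$. Le Cam's two-point bound gives
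$$
\mathcal R\ge c'/(Nn). \tag{14}
$$
This also holds in the mixing case, which is the larger class. Combining (14) with Lemma C.1 gives, in both cases,
$$
\mathcal R\ge c\Delta^2/n. \tag{15}
$$

For the family above, $\mathbb E_m\varphi$ is a polynomial in $m$ of degree at most $\nu$. It is annihilated by the finite difference of order $\nu+1$ on $[0,1]$ with step $1/(\nu+1)$. The coefficients of this difference have absolute sum $2^{\nu+1}$. Applied to $f$, it is at least $(\nu+1)!\,(\nu+1)^{-\nu-1}3^{-\nu-2}$. Hence $\Delta\ge\frac13(6e)^{-\nu-1}$. With (14) and (15), this proves the Markov case.

#### C.3.3 Mixing processes with prescribed correlations

For a finite set $S\subset\mathbb Z$, write $\chi_S(x)=\prod_{t\in S}x_t$. The *$\ell$-clusters* of $S$ are obtained by cutting $S$ wherever consecutive elements differ by more than $\ell$. The *shape* of a cluster is its class under translation.

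**Lemma C.2.** Let $\nu\ge12$ and $1\le\ell\le\nu$. Fix a list of distinct $\ell$-cluster shapes, each of diameter less than $\nu$, with at most $\nu$ points in total. Give each a weight of modulus at most $\varepsilon_0=2^{-\ell}\nu^{-3}$, and give all other shapes weight zero. Let $\varepsilon(S)$ be the product of the weights of the $\ell$-clusters of $S$.

Then there is a stationary sign process with $\mathbb E\chi_S=\varepsilon(S)$ for all finite $S$. Past and future events at any lag $j\ge1$ satisfy
$$
|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le2^{-j}\,\mathbb P(E)\mathbb P(E'). \tag{16}
$$

*Proof.* For finite $A\subset\mathbb Z$, let $p_A=\sum_{S\subseteq A}\varepsilon(S)\chi_S$, and put $\delta=2\nu\varepsilon_0$. We show by induction on the size of $A$ that
$$
p_A>0,\qquad|p_A/p_{A\setminus\{a\}}-1|\le\delta\quad\text{for all }a\in A. \tag{17}
$$
Split each $S\ni a$ into the cluster $U$ containing $a$ and the remainder. With $U^+$ the set of sites within distance $\ell$ of $U$,
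$$
p_A-p_{A\setminus\{a\}}=\sum_{U\ni a}\varepsilon(U)\,\chi_U\,p_{A\setminus U^+}.
$$
At most $\nu$ terms are nonzero, and $U^+$ has at most $3\nu$ sites. By the induction hypothesis, $p_{A\setminus U^+}/p_{A\setminus\{a\}}\le(1-\delta)^{-3\nu}\le2$. This proves (17).

The $p_A$ are thus positive, consistent and translation-invariant densities with respect to the uniform law. Kolmogorov's theorem gives the process.

Let $A$ lie to the left of $A'$. If their distance exceeds $\ell$, then $p_{A\cup A'}=p_Ap_{A'}$, so (16) holds for $j>\ell$. Otherwise, deleting at most $\ell$ sites of $A$ makes the distance exceed $\ell$. Applying (17) to each deletion gives
$$
\Big|\frac{p_{A\cup A'}}{p_Ap_{A'}}-1\Big|\le\Big(\frac{1+\delta}{1-\delta}\Big)^\ell-1\le6\ell\delta\le2^{-\ell}.
$$
This proves (16) for $j\le\ell$. ∎

#### C.3.4 Final step of the proof

Let $\mathcal P$ consist of all stationary sign processes satisfying (16). Repeating each sign $\tau$ times gives a process in the mixing case, and a trajectory reveals at most $\nu=n+1$ signs. By (14) and (15), it suffices to show that every $\varphi:\{-1,1\}^\nu\to\mathbb R$ has
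$$
\Delta_\varphi:=\sup_{P\in\mathcal P}|\mathbb E_P\varphi-f(m_P)|\ge e^{-C\nu/\log\nu}.
$$
Section C.3.2 covers bounded $\nu$, so assume $\nu$ is large. Write $\varphi=\sum_S\hat\varphi(S)\chi_S$, and set
$$
D=\lceil\sqrt\nu\,\rceil,\qquad a_D=\sum_{S:\,\#S=D}\hat\varphi(S).
$$

*Independent signs determine $a_D$.* For independent signs of mean $m$, $\mathbb E\varphi$ is a polynomial of degree at most $\nu$ whose coefficient of $m^D$ is $a_D$. On $[-1,1]$, it is within $\Delta_\varphi+3^{-\nu}$ of $\sum_{j\le\nu}3^{-j-1}m^j$. Applying Markov's polynomial inequality $D$ times gives
$$
|a_D-3^{-D-1}|\le\nu^{2D}(\Delta_\varphi+3^{-\nu}). \tag{18}
$$

*Every set has a cheap scale.* Let $\mathcal L$ be the set of powers of two in $[\nu^{2/3},\nu]$. For $S\subseteq\{1,\dots,\nu\}$ of size $D$, let $\kappa_\ell(S)$ be its number of $\ell$-clusters. The consecutive differences of $S$ sum to at most $\nu$, so
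$$
\sum_{\ell\in\mathcal L}\ell\,\kappa_\ell(S)=\sum_{\ell\in\mathcal L}\ell+\sum_{\text{differences }z}\ \sum_{\ell\in\mathcal L,\ \ell<z}\ell\le4\nu .
$$
Hence some $\ell\in\mathcal L$ satisfies
$$
\ell\,\kappa_\ell(S)\le L_0:=4\nu/\#\mathcal L=O(\nu/\log\nu).
$$
Let $\ell(S)$ be the smallest such scale. Since $\kappa_{\ell(S)}(S)\le1+\nu^{1/3}<D$, at least one cluster at this scale has two or more points.

Define the *class* of $S$ as all subsets of $\{1,\dots,\nu\}$ that have the same multiset of $\ell(S)$-cluster shapes as $S$. This multiset determines the size of the set, and it determines $\kappa_{\ell'}$ for every $\ell'\le\ell(S)$. All members of a class therefore select the same scale. So the classes partition the sets of size $D$, and there are at most $\nu^D$ of them.

*Each class contributes little.* Fix a class with scale $\ell$. Let its distinct shapes have multiplicities $k_1,\dots,k_v$, with sum $\kappa$, and order them so that the first is not a single point. Lemma C.2 gives a process $P_\varepsilon\in\mathcal P$ for every weight vector $\varepsilon\in[-\varepsilon_0,\varepsilon_0]^v$. Its mean is the weight of the one-point shape, so it does not depend on $\varepsilon_1$. Hence the polynomial
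$$
Q(\varepsilon)=\mathbb E_{P_\varepsilon}\varphi-\mathbb E_{P_{(0,\varepsilon_2,\dots,\varepsilon_v)}}\varphi
$$
is bounded by $2\Delta_\varphi$ on this cube. It has degree at most $\nu$ in each variable. Its coefficient of $\prod_l\varepsilon_l^{k_l}$ is exactly the sum of $\hat\varphi(S)$ over the class. Applying Markov's polynomial inequality $\kappa$ times bounds this coefficient by
$$
2\Delta_\varphi(\nu^2/\varepsilon_0)^\kappa=2\Delta_\varphi\,\nu^{5\kappa}2^{\ell\kappa}\le2\Delta_\varphi\,\nu^{5D}2^{L_0}.
$$

Summing over the classes and using (18), we obtain
$$
3^{-D-1}\le3\Delta_\varphi\,\nu^{6D}2^{L_0}+\nu^{2D}3^{-\nu}.
$$
Since $D\log\nu=o(\nu/\log\nu)$, it follows that $\Delta_\varphi\ge e^{-C\nu/\log\nu}$. ∎

### C.4 Proof of Corollary 4.9

Take $c$ from Theorem 4.7. The quantity $ne^{-cn/(2\lambda)}$ is bounded. So $\log N\le cn/(2\lambda)$ implies $e^{-cn/\lambda}=O(1/(Nn))$.

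Take $C$ from Theorem 4.8. If $\log N\ge2Cn/\lambda$, then $e^{-Cn/\lambda}\ge N^{-1/2}\ge\sqrt N/(Nn)$.

Finally, $n/\log n\asymp\log N$ is equivalent to $n\asymp\log N\log\log N$. ∎

### C.5 Proofs of Theorems 4.11 and 5.1

Let $\epsilon=(Nn)^{-1/2}$. A superscript $\circ$ marks objects built from the scores given to the algorithm. For Theorem 4.11, these are the original scores.

**Smoothing for Theorem 5.1.** In each parameter variable, apply the de la Vallée Poussin operator, which averages the Chebyshev partial sums of degrees $d,\dots,2d-1$. It has norm at most $3$ on bounded functions. It multiplies each Chebyshev coefficient by a number in $[0,1]$, equal to one up to degree $d$.

By Bernstein's bounds, the smoothed scores satisfy Assumption 4.1 with $\varrho=1/d$ and bound $(3e^2)^{p+k}B$. The original means are analytic, so smoothing changes them and their first derivatives by $O(e^{-cd})$ on the cube.

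We check (8) for the smoothed means when $d$ is large. On a small ball of fixed radius around $y^i(\theta)$, the matrix $\partial_\eta\bar g^{i\circ}$ is within $\omega/2$ of $\partial_\eta\bar g^i(\theta,y^i(\theta))$. The contraction argument of Section B.4 gives a root $y^{i\circ}=y^i+O(e^{-cd})$, and (8) holds on this ball. Outside the ball, (8) follows from Assumption 2.1.

The smoothed means therefore lie in $\mathcal A$, and $\sup_\Theta|H^\circ-H|=O(e^{-cd})$. The derivation of (13) applies to $\mathcal E=\hat H-H^\circ$.

Take $d=\lceil n^\beta\rceil$, with $\beta>0$ so small that (13) has $\varrho^{-C}\le\sqrt n$ and $J\ge\sqrt n$ for large $n$. We may take $\beta<1$. Assume $\log N\le n^{\beta/2}$.

**Common argument.** In both theorems we now have $2^{-J}=o(\epsilon)$ and $\sup_\Theta|H^\circ-H|=o(\epsilon)$. By (13), $\sup_\Theta\|\nabla\mathcal E\|=o_P(1)$. Put
$$
\xi=\frac1N\sum_{i=1}^NF_1(\theta^*,\mu^{i\circ})[\bar G^i-\mu^{i\circ}].
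$$
By implicit differentiation, its $i$-th term is $\bar\iota^{\,i\circ}-\pi^i(\iota^{i\circ})$. The functions $\iota^{i\circ}$ are bounded uniformly in $d$. These independent terms thus have mean $O(2^{-n_0})$ and variance $O(1/n)$, so $\xi=O_P(\epsilon)$.

Proposition 4.6 and independence give
$$
\mathbb E|\mathcal E(\theta^*)-\xi|^2\le C\big(N^{-1}n^{-3/2}+4^{-J}\big)=o(\epsilon^2).
$$
Hence, uniformly over $\Theta$,
$$
\hat H(\theta)=H(\theta)+\xi+o_P(\epsilon)+o_P(1)\,|\theta-\theta^*|. \tag{19}
$$
Since $|\hat H(\hat\theta)|\le|\hat H(\theta^*)|$, we get
$$
(\omega-o_P(1))\,|\hat\theta-\theta^*|\le2|\xi|+o_P(\epsilon).
$$
So $\hat\theta-\theta^*=O_P(\epsilon)$, which proves Theorem 5.1.

For Theorem 4.11, note that $H$ has bounded second derivatives and $\|\Gamma^{-1}\|\le1/\omega$. The point $\theta'=\theta^*-\Gamma^{-1}\xi$ lies in $\Theta$ with probability tending to one, and (19) gives $\hat H(\theta')=o_P(\epsilon)$. By minimality, $\hat H(\hat\theta)=o_P(\epsilon)$. Applying (19) at $\hat\theta$ gives
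$$
\Gamma(\hat\theta-\theta^*)+\xi=o_P(\epsilon).
$$
Finally, $N^{-1}\sum_i\pi^i(\iota^i)=H(\theta^*)=0$, so $\xi=N^{-1}\sum_i\bar\iota^{\,i}$. ∎
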